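# Policy Optimization for Robust Average Cost MDPs without Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust policy mirror descent for average cost Markov decision processes (MDPs) with general $(s,a)$-rectangular uncertainty sets. Its known convergence rates depend on a ratio of stationary distributions, which can be arbitrarily large even on three states with fast mixing. We remove this dependence for the same update and the same oracle, and we relax ergodicity to the unichain condition. Our rates involve only the number of actions $A$ and a constant $\kappa$ that is at most eight times the mixing time. With increasing step size, the convergence is linear and the iteration complexity is polynomial in $A$ and $\kappa$. With constant step size $\eta\le 2/\kappa$, the $k$-th iterate has optimality gap $\mathcal O(A\kappa^4/(\eta k))$. With a parameter-free normalized step size, the method reaches gap $\epsilon$ in $\mathcal O(A\kappa^5\log(\kappa/\epsilon))$ iterations. It also stops at an exactly optimal policy within $\mathcal O(SA^2\kappa^5\log(A\kappa))$ iterations, where $S$ is the number of states. A lower bound of $\Omega(\kappa/(\eta k))$ shows that the order $1/(\eta k)$ is sharp and that a polynomial dependence on $\kappa$ is necessary.

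## 1 Introduction

A robust MDP [8, 17] judges a policy by its worst performance over a set of transition kernels. For a system that runs indefinitely, the natural criterion is the worst-case long-run average cost [23].

Sun, He, Miao and Zou [21] introduced robust policy mirror descent for this criterion and proved two bounds on its optimality gap for ergodic chains. The gap is $\mathcal O((1-1/M)^k)$ with increasing step size, and $\mathcal O(SC_{PL}^2/(\eta k))$ with one particular constant step size $\eta$. Here $M$ and $C_{PL}$ are distribution mismatch coefficients. They are large as soon as some policy rarely visits a state that an optimal policy visits often, and they can be exponential in the size of the model when the mixing time is constant. These bounds therefore leave open whether the method is efficient on rapidly mixing problems.

There are two standard ways to avoid mismatch coefficients, and neither applies here. Without uncertainty, one averages statewise regret bounds over the stationary distribution of an optimal policy. In a robust MDP this distribution changes with the worst-case kernel of each iterate. With discounting, one works in the maximum norm, where the values decrease monotonically and the Bellman operator contracts. Relative value functions need not be monotone, and the average cost operator need not contract. This paper constructs a potential function that overcomes both difficulties.

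### 1.1 Main Contributions

**We replace distribution mismatch by mixing in both theorems of [21].** Theorem 4.5 gives linear convergence for a fixed increasing schedule. Theorem 4.6 gives an $\mathcal O(1/k)$ last-iterate rate for every constant step size, and it allows errors in the oracle. Neither bound depends on the number of states, on stationary probabilities, or on hitting times. The uncertainty sets are arbitrary compact sets, and the chains may be periodic or have transient states.

**We obtain exact optimality in a polynomial number of iterations.** Theorem 4.8 sets the step size inversely proportional to the current Bellman residual, so it needs no problem constant. The method then converges linearly and terminates. The bound on the number of iterations does not depend on an accuracy, on the costs, or on the gaps between actions.

**We develop a new potential function.** We view the algorithm as an inexact method for a discounted problem whose costs are shaped by the optimal relative value function. The resulting error enters only at second order. A minimization over supersolutions of a resolvent equation then converts statewise improvement into progress that dominates this error at every iteration.

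We do not determine the optimal power of $\kappa$. For constant step size, Proposition 5.1 and Theorem 4.6 place it between one and four. Our numerical constants are not optimized, and the linear rate of [21] remains the better one when $M$ is small.

### 1.2 Related Works

**Policy-based approaches for non-robust MDPs.** Discounted policy mirror descent is analyzed in [24] and, in the maximum norm, in [10]. Liu et al. [15] prove a statewise improvement bound and a support property for projected updates. Our Lemma 3.2 is a version of these facts that tolerates perturbations. For average cost, the regret argument gives $\mathcal O(1/\sqrt k)$ rates under mixing [6, 13]. Arda and Eryilmaz [2] sharpen the linear rate of [21] in the case without uncertainty, and they also obtain finite termination for Euclidean updates. Their non-asymptotic linear rate is still governed by a mismatch coefficient, as is the multichain rate of [11].

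**Robust discounted cost MDPs.** Robust policy mirror descent originates with Li, Lan and Zhao [14]. Strongly polynomial bounds for policy iteration at a fixed discount factor are known for MDPs [27], turn-based games [7] and certain polyhedral robust MDPs [3, 28]. The last step of our termination proof adapts the action elimination argument of [7, 19, 27] to randomized iterates.

**Robust average cost MDPs.** After [21], Wang et al. [22] analyzed a projected gradient method for more general uncertainty sets. Xu, Ganesh and Aggarwal [25] combined the update of [21] with a sampled critic. Reductions to discounting are a standard tool for average cost problems [9, 23, 26], where one solves the discounted problem instead. In this paper the discounted problem appears only in the analysis. For mean payoff games with finite action sets, Akian and Gaubert [1] show that policy iteration is strongly polynomial when one fixed state is reached in bounded expected time under all strategies. That condition is strictly stronger than a bound on $\kappa$ (Lemma 2.2 and Section 5). We know of no earlier rate for robust average cost policy mirror descent that depends only on $A$ and the mixing time.

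## 2 Preliminaries and Problem Formulation

Vector inequalities, and sums of vectors and scalars, are understood componentwise. We write $\operatorname{sp}(v)=\max v-\min v$, and $\Delta(\mathcal X)$ for the probability simplex on $\mathcal X$.

### 2.1 Average Cost MDPs

Let $\mathcal S$ and $\mathcal A$ be finite sets of $S$ states and $A\ge2$ actions, and let $r:\mathcal S\times\mathcal A\to[0,1]$ be the cost. A kernel $\mathsf P=(\mathsf P_s^a)$ and a policy $\pi\in\Pi=\Delta(\mathcal A)^{\mathcal S}$ define
$$\mathsf P^\pi(s,\cdot)=\sum_a\pi(a|s)\mathsf P^a_s,\qquad r^\pi(s)=\sum_a\pi(a|s)r(s,a).$$
The matrix $\mathsf P^\pi$ is unichain if it has one recurrent class. It then has a unique stationary distribution $d^\pi_{\mathsf P}$, and the long-run average cost from every state is $g^\pi_{\mathsf P}=\langle d^\pi_{\mathsf P},r^\pi\rangle$.

### 2.2 Robust Average Cost MDPs

The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P^a_s$, where each $\mathcal P_s^a\subseteq\Delta(\mathcal S)$ is nonempty and compact. The following assumption is in force throughout.

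**Assumption 2.1.** $\mathsf P^\pi$ is unichain for every deterministic $\pi$ and every $\mathsf P\in\mathcal P$.

Let $\mathcal K_s$ be the convex hull of $\bigcup_a\mathcal P^a_s$. Let $\mathcal K$ be the set of matrices whose row $s$ lies in $\mathcal K_s$ for every $s$. It contains every $\mathsf P^\pi$. We fix any number $\kappa\ge1$ such that
$$\operatorname{sp}(v)\le\kappa\operatorname{sp}(v-Kv)\qquad\text{for all }v\in\mathbb R^{\mathcal S},\ K\in\mathcal K.\tag{1}$$
For a single chain, the best such constant is a condition number studied by Seneta [20].

**Lemma 2.2.** *Every $K\in\mathcal K$ is unichain, and a finite $\kappa$ exists. Moreover:*

*(i) If every chain in Assumption 2.1 is within total variation $1/4$ of stationarity after $t_{\rm mix}\ge1$ steps from every state, one can take $\kappa=8t_{\rm mix}$.*

*(ii) If every such chain reaches one fixed state in expected time at most $H\ge1$ from every state, one can take $\kappa=2H$.*

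Define the robust average cost, its optimal value and the optimality gap by
$$g^\pi=\sup_{\mathsf P\in\mathcal P}g^\pi_{\mathsf P},\qquad g^*=\inf_{\pi\in\Pi}g^\pi,\qquad\delta(\pi)=g^\pi-g^*.$$

## 3 Robust Policy Mirror Descent

We first collect the properties of the Bellman operators that we need, and then recall the algorithm.

### 3.1 Robust Bellman Operators

Let $\sigma_s^a(v)=\max_{q\in\mathcal P^a_s}\langle q,v\rangle$, and define
$$T^\pi v(s)=\sum_a\pi(a|s)\big(r(s,a)+\sigma^a_s(v)\big),\qquad Tv(s)=\min_a\big(r(s,a)+\sigma^a_s(v)\big).$$

**Lemma 3.1.** *Let $G$ be $T$ or some $T^\pi$, and let $u,v\in\mathbb R^{\mathcal S}$.*

*(i) $Gu-Gv=K(u-v)$ for some $K\in\mathcal K$. In particular, $G$ is monotone and commutes with adding constants.*

*(ii) The vector $z=(u-Gu)-(v-Gv)$ satisfies $\min z\le0\le\max z$ and $\operatorname{sp}(u-v)\le\kappa\operatorname{sp}(z)$.*

*(iii) Let $c>0$ and $t\in\mathbb R$. If $(1+c)u-Gu\le(1+c)v-Gv+t$, then $u\le v+t/c$. The map $u\mapsto(1+c)u-Gu$ is a bijection.*

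*(iv) The equations $V^\pi+g^\pi=T^\pi V^\pi$ and $V^*+g^*=TV^*$ have solutions, which are unique up to additive constants.*

The robust relative action value function and the Bellman residual are
$$Q^\pi(s,a)=r(s,a)-g^\pi+\sigma_s^a(V^\pi),\qquad R(\pi)=\max_s\Big(\langle Q^\pi(s,\cdot),\pi(\cdot|s)\rangle-\min_aQ^\pi(s,a)\Big).$$

Let $\mathsf P_\pi\in\mathcal P$ attain all the maxima $\sigma_s^a(V^\pi)$, and let $\pi^*$ be an optimal policy. The coefficient $M$ of [21] is the supremum of $d^{\pi^*}_{\mathsf P}(s)/d^\pi_{\mathsf P_\pi}(s)$ over $s$, $\pi$ and $\mathsf P$. The coefficient $C_{PL}$ is the same supremum restricted to $\mathsf P=\mathsf P_\pi$.

### 3.2 Robust Policy Mirror Descent

As in [21], an oracle returns $Q^\pi$ for a given $\pi$, and each iteration makes one call. We take $D(p,p')=\frac12\|p-p'\|_2^2$. The factor $\frac12$ only rescales the step size.

> **Algorithm 1** Robust Policy Mirror Descent [21]
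>
> Choose any $\pi_0\in\Pi$. For $k=0,1,\dots$ and every $s\in\mathcal S$, set
> $$\pi_{k+1}(\cdot|s)=\arg\min_{p\in\Delta(\mathcal A)}\big\{\eta_k\langle Q^{\pi_k}(s,\cdot),p\rangle+D(p,\pi_k(\cdot|s))\big\}.$$

We say that the oracle has *error $\zeta$* if it returns, in place of $Q^\pi$, some $\hat Q$ with $\operatorname{sp}(\hat Q(s,\cdot)-Q^\pi(s,\cdot))\le\zeta$ for all $s$. Unless stated otherwise, $\zeta=0$.

The progress at a single state is described by
$$\psi_\eta(x)=\max_{0\le\lambda\le1}\big(\lambda x-2\lambda^2/\eta\big).$$
This function is nonnegative, nondecreasing, convex and $1$-Lipschitz on $\mathbb R$. For any $\Gamma\ge1$, the choice $\lambda=\eta x/(4\Gamma)$ gives
$$\psi_\eta(x)\ge\frac{\eta x^2}{8\Gamma}\qquad\text{if }0\le\eta x\le4\Gamma.\tag{2}$$

**Lemma 3.2.** *Let $p\in\Delta(\mathcal A)$ and $q\in\mathbb R^{\mathcal A}$, and let $p^+$ minimize $\eta\langle q,\cdot\rangle+D(\cdot,p)$ over $\Delta(\mathcal A)$.*

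*(i) If $\operatorname{sp}(q'-q)\le\xi$, then*
$$\langle q',p^+-p\rangle\le-\psi_\eta\big(\langle q',p\rangle-\min q'\big)+A\eta\xi^2/4.$$

*(ii) If $p^+(a)>0$, then $q(a)\le\min q+2/\eta$.*

It is essential below that the error term in (i) is quadratic in $\xi$.

## 4 Theoretical Results

We first construct the potential function and then apply it to three step size rules. We center the operators at the optimum, in the spirit of reward shaping [16]:
$$F^\pi v=T^\pi(V^*+v)-V^*-g^*,\qquad Fv=T(V^*+v)-V^*-g^*,\qquad w^\pi=V^\pi-V^*.$$
Parts (i)–(iii) of Lemma 3.1 also hold for these translated operators. In addition,
$$F0=0,\qquad F^\pi v\ge Fv,\qquad F^\pi w^\pi=w^\pi+\delta(\pi),\qquad R(\pi)=\max(F^\pi w^\pi-Fw^\pi).$$

**Lemma 4.1.** *For every $\pi$,*
$$\delta(\pi)\le R(\pi)\le\delta(\pi)+\operatorname{sp}(w^\pi),\qquad\operatorname{sp}(w^\pi)\le\kappa R(\pi),\qquad R(\pi)\le2\kappa.$$

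Fix $\Gamma\ge1$ and set
$$\alpha=\frac1{2000A\Gamma\kappa^4},\qquad b=\frac1{4\kappa},\qquad\beta=b-\alpha>0,\qquad Bv=(1+\alpha)v-Fv.\tag{3}$$
Let $W^\pi$ be the solution of $(1+\alpha)W^\pi=F^\pi W^\pi$. It is the value of $\pi$ in the centered problem with discount factor $1/(1+\alpha)$.

**Lemma 4.2.** *For every $\pi$, we have $W^\pi\ge0$, $BW^\pi=F^\pi W^\pi-FW^\pi\ge0$, and*
$$\delta(\pi)\le\alpha\max W^\pi,\qquad\operatorname{sp}(W^\pi-w^\pi)\le\kappa\alpha\operatorname{sp}(W^\pi).$$

Thus Algorithm 1 acts on the discounted problem with an error proportional to $\operatorname{sp}(W^\pi)$. To absorb this error we need a potential whose one-step progress also grows with $\operatorname{sp}(W^\pi)$. The obvious candidate $\max W^\pi$ gives no such guarantee. Instead, define
$$\Phi(\pi)=\min\Big\{2\max U+\max(W^\pi-U)\ :\ U\in\mathbb R^{\mathcal S},\ BU\ge\beta(W^\pi-U)\Big\}.\tag{4}$$
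By Lemma 3.1(iii), exactly one vector $U^\pi$ satisfies the constraint with equality. It is a nonlinear resolvent of $B$ in the sense of [5], applied to $W^\pi$. Put
$$\theta(\pi)=\tfrac b2\max(W^\pi-U^\pi).$$

**Lemma 4.3.** *The minimum in (4) is attained, and for every $\pi$:*

*(i) every minimizer $U$ satisfies $b\max(W^\pi-U)\ge\theta(\pi)\ge0$;*

*(ii) $\delta(\pi)\le\alpha\Phi(\pi)\le4\theta(\pi)$ and $8\kappa\theta(\pi)\le\Phi(\pi)$;*

*(iii) $\operatorname{sp}(W^\pi-w^\pi)\le10\kappa^2\alpha\,\theta(\pi)$;*

*(iv) $\theta(\pi)\le R(\pi)\le13\kappa\,\theta(\pi)$.*

Part (ii) takes the place of the PL-condition in [21]. The next lemma is the key descent property.

**Lemma 4.4.** *Let $\pi^+$ be obtained from $\pi$ by one iteration of Algorithm 1 with step size $\eta$ and oracle error $\zeta$. If $\eta\,\theta(\pi)\le4\Gamma$, then*
$$\Phi(\pi^+)\le\Phi(\pi)-\frac{\eta\,\theta(\pi)^2}{20\Gamma}+\frac{A\eta\zeta^2}{\alpha}.$$

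### 4.1 Increasing Step Size

Our first theorem removes $M$ from Theorem 4.6 of [21], both from the rate and from the schedule.

**Theorem 4.5.** *Under Assumption 2.1, let $N=4\cdot10^7A^2\kappa^7$ and $\eta_k=(1-1/N)^{-k}/(500A\kappa^4)$. Then for all $k\ge0$,*
$$g^{\pi_k}-g^*\le8\kappa\Big(1-\frac1N\Big)^k.$$

Only an upper bound on the mixing time is needed to choose this schedule.

### 4.2 Constant Step Size

The second theorem replaces the factor $SC_{PL}^2$ in Theorem 4.7 of [21] and covers every constant step size.

**Theorem 4.6.** *Under Assumption 2.1, let $\eta_k=\eta>0$ for all $k$, let the oracle have error $\zeta\ge0$, and put $\Lambda=800\kappa^2\max\{1,\eta\kappa/2\}$. Then for all $k\ge1$,*
$$g^{\pi_k}-g^*\le\frac{A\Lambda^2}{\eta k}+A\Lambda\zeta.$$
*In particular, for $\eta\le2/\kappa$ the gap is $\mathcal O\big(A\kappa^4/(\eta k)+A\kappa^2\zeta\big)$.*

**Remark 4.7.** Suppose the chains are ergodic, $\zeta=0$ and $\eta\le4$. Then the argument of [15] shows that the same iterates also satisfy $g^{\pi_k}-g^*\le8M/(\eta k)$; see Appendix H. One may use whichever bound is smaller.

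### 4.3 Normalized Step Size

The residual $R(\pi_k)$ can be read off from the output of the oracle. Dividing by it gives a better guarantee than Theorem 4.5 and requires no knowledge of $\kappa$.

**Theorem 4.8.** *Under Assumption 2.1, run Algorithm 1 with $\eta_k=4/R(\pi_k)$, and stop when $R(\pi_k)=0$. Let $N'=520000A\kappa^5$. Every iterate satisfies*
$$g^{\pi_k}-g^*\le8\kappa\Big(1-\frac1{N'}\Big)^k.$$
*The algorithm stops at an exactly optimal policy after at most*
$$S(A-1)\Big(2+N'\ln(64000A\kappa^6)\Big)=\mathcal O\big(SA^2\kappa^5\log(A\kappa)\big)$$
*iterations.*

**Remark 4.9.** The dependence of the rates on $A$ comes from the Euclidean geometry. The function $D$ enters the proofs only through Lemma 3.2. For the proximal term $D(p,p')=\frac14\|p-p'\|_1^2$, that lemma holds with $A$ replaced by $2$ (Appendix C). All three theorems then hold with $A$ replaced by $2$, except in the count $S(A-1)$, and the rates depend on neither $S$ nor $A$.

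## 5 Examples

We give two examples. The first separates our bounds from the earlier ones, and the second limits how far they can be improved.

**Fast mixing with unbounded mismatch.** Let $\mathcal S=\mathcal A=\{1,2,3\}$ and $0<\mu\le1/9$. Let $p^a$ put mass $\mu$ on state $a$ and $(1-\mu)/2$ on each other state. Set
$$\mathcal P_s^a=\{q\in\Delta(\mathcal S):\tfrac34p^a\le q\le\tfrac43p^a\}.$$
Action $1$ costs $0$ and the other actions cost $1$. All chains are ergodic.

Any two admissible rows both put mass at least $1/3$ on some common state. By convexity of total variation, $\operatorname{sp}(Kv)\le\frac23\operatorname{sp}(v)$ for all $K\in\mathcal K$, so $\kappa=3$ is valid for every $\mu$.

The optimal policy always plays action $1$ and gives state $2$ stationary mass at least $1/3$. The policy that always plays action $2$ gives it mass at most $4\mu/3$. Hence $M\ge C_{PL}\ge1/(4\mu)$. Also, always playing action $s$ makes the expected time to reach state $s$ from elsewhere at least $3/(4\mu)$. As $\mu\to0$, the bounds of [21] and the return time parameter of [1] diverge, while our bounds do not change.

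**A lower bound.** The following construction forces the states to be corrected one after another, as do the chain examples for discounted MDPs in [10].

**Proposition 5.1.** *For every integer $n\ge2$ there is a family of robust MDPs with $n+1$ states, two actions and $\kappa=n$, together with an initial policy, such that Algorithm 1 satisfies the following.*

*(i) For every member and all step sizes, $\delta(\pi_k)\ge\delta(\pi_0)/100>0$ for all $k<n$.*

*(ii) If $5\eta k\ge n(n+3)$, then for some member the constant step size $\eta$ gives $\delta(\pi_k)\ge\kappa/(300\eta k)$.*

Without uncertainty, the regret argument of [6], applied to Euclidean updates, gives $\delta(\pi_k)\le1/(\eta k)+\eta A\kappa^2/2$. Letting $\eta\to0$ with $\eta k$ fixed in part (ii) shows that this bound is false for robust MDPs. The factor $\kappa$ in (ii) is therefore a price of robustness.

## 6 Conclusion

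Robust policy mirror descent is efficient on every rapidly mixing $(s,a)$-rectangular average cost MDP, however unbalanced its stationary distributions are. Its linear and sublinear rates hold with constants polynomial in the mixing time and the number of actions. A normalized step size reaches an optimal policy in polynomially many oracle calls. The optimal power of the mixing time remains open.

## A Proof of Lemma 2.2

Call a matrix *pure* if its row $s$ lies in $\bigcup_a\mathcal P_s^a$ for every $s$. By rectangularity, the pure matrices are exactly the chains in Assumption 2.1.

Let $K\in\mathcal K$. Write each row as a convex combination and keep one term with positive weight. This gives a pure matrix whose support is contained in that of $K$. Two disjoint closed classes of $K$ would also be closed for this matrix, so $K$ is unichain.

For any $v$, the vector $v-Kv$ is nonnegative at a maximizer of $v$ and nonpositive at a minimizer. Hence
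$$\|v-Kv\|_\infty\le\operatorname{sp}(v-Kv).\tag{5}$$
If the right side is zero, the sets of maximizers and minimizers of $v$ are both closed under $K$, so $v$ is constant. Thus $\operatorname{sp}(v-Kv)$ has a positive minimum over the compact set of pairs with $K\in\mathcal K$, $\max v=1$ and $\min v=-1$. This proves that a finite $\kappa$ exists.

Now fix such a pair and put $\varepsilon=\operatorname{sp}(v-Kv)$. Choose a pure $K'$ with $K'v\ge Kv$ where $v\ge0$, and $K'v\le Kv$ where $v<0$. Let $v_\pm=\max(\pm v,0)$. By (5),
$$K'v_+\ge v_+-\varepsilon,\qquad K'v_-\ge v_--\varepsilon.\tag{6}$$

(i) Let $t=t_{\rm mix}$. By (6), the chain $K'$ started at a maximizer of $v$ lies in $\{v>0\}$ at time $t$ with probability at least $1-t\varepsilon$. Started at a minimizer, it lies in $\{v<0\}$ with probability at least $1-t\varepsilon$. The total variation distance [12] between these two laws is therefore at least $1-2t\varepsilon$. It is also at most $1/2$. Hence $\operatorname{sp}(v)=2\le8t\varepsilon$.

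(ii) One of $v_+$ and $v_-$ vanishes at the fixed state. Start $K'$ where that function equals $1$, and stop on reaching the fixed state. Optional stopping and (6) give $0\ge1-H\varepsilon$. Hence $\operatorname{sp}(v)\le2H\varepsilon$. $\square$

## B Proof of Lemma 3.1

(i) The set $\{\langle q,u-v\rangle:q\in\mathcal K_s\}$ is an interval, and it contains $\sigma^a_s(u)-\sigma^a_s(v)$ for every $a$. The number $Gu(s)-Gv(s)$ lies between the smallest and largest of these differences, so it belongs to the interval. This defines row $s$ of $K$.

(ii) By (i), $z=(I-K)(u-v)$. Evaluate this at a maximizer and a minimizer of $u-v$, and apply (1).

(iii) By (i), $(1+c)(u-v)-K(u-v)\le t$. At a maximizer of $u-v$ this gives $c\max(u-v)\le t$. For every $f$, the map $u\mapsto(Gu+f)/(1+c)$ is a contraction in the maximum norm, which proves bijectivity.

(iv) We use the classical vanishing discount argument [4, 18]. Let $(1+c)u_c=Gu_c$. Since $0\le G0\le1$, part (iii) gives $0\le cu_c\le1$. Part (ii) with $v=0$ then gives $\operatorname{sp}(u_c)\le2\kappa$. Along a sequence $c\to0$, the vectors $u_c-\min u_c$ converge to some $V$, and $cu_c$ converges to a constant $g$. In the limit, $V+g=GV$. Uniqueness up to constants follows from (ii).

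If $G=T^\pi$, then $V+g\ge r^\pi+\mathsf P^\pi V$ for all $\mathsf P\in\mathcal P$, with equality for some $\mathsf P$. Averaging over $d^\pi_{\mathsf P}$ gives $g=g^\pi$.

If $G=T$, then for each $\pi$ we have $V+g\le T^\pi V=r^\pi+\mathsf P^\pi V$ for some $\mathsf P$, so $g\le g^\pi$. A greedy $\pi$ satisfies $V+g=T^\pi V$, so $g=g^\pi$ for that policy. Hence $g=g^*$. $\square$

## C Proof of Lemma 3.2

Let $\mathbf 1_a$ be the point mass at $a$. We use only three properties of $D$:

- (D1) $D(p+\lambda(\mathbf 1_a-p),p)\le\lambda^2$ for $\lambda\in[0,1]$.
- (D2) $D(x,p)\ge\|x-p\|_1^2/(2A)$.
- (D3) Moving mass $t$ from one coordinate of $x\in\Delta(\mathcal A)$ to another increases $D(x,p)$ by at most $2t+t^2$.

They hold for $\frac12\|x-p\|_2^2$. They also hold for $\frac14\|x-p\|_1^2$ with $A$ replaced by $2$.

(i) Let $a$ minimize $q'$ and put $\rho=\langle q',p\rangle-q'(a)$. Then $\langle q,\mathbf 1_a-p\rangle\le-\rho+\xi$. Comparing $p^+$ with $p+\lambda(\mathbf 1_a-p)$ and using (D1), we obtain
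$$\langle q,p^+-p\rangle+\frac{D(p^+,p)}\eta\le-\lambda\rho+\lambda\xi+\frac{\lambda^2}\eta\le-\lambda\rho+\frac{2\lambda^2}\eta+\frac{\eta\xi^2}4.$$
The entries of $p^+-p$ sum to zero, so (D2) gives
$$\langle q'-q,p^+-p\rangle\le\frac\xi2\|p^+-p\|_1\le\frac{D(p^+,p)}\eta+\frac{A\eta\xi^2}8.$$
Add the two inequalities, use $A\ge2$, and optimize over $\lambda$.

(ii) Move a small mass $t$ in $p^+$ from $a$ to a minimizer of $q$. Optimality and (D3) give $\eta t\,(q(a)-\min q)\le2t+t^2$. Divide by $t$ and let $t\to0$. $\square$

## D Proofs of Lemmas 4.1 and 4.2

Write $w=w^\pi$, $W=W^\pi$, $\delta=\delta(\pi)$ and $R=R(\pi)$.

*Lemma 4.1.* Let $\rho=F^\pi w-Fw$, so that $\rho\ge0$, $\max\rho=R$ and $w-Fw=\rho-\delta$. Lemma 3.1(ii) for $F$ and the pair $(w,0)$ gives $\delta\le R$ and $\operatorname{sp}(w)\le\kappa R$. Since $Fw=Kw$ for some $K\in\mathcal K$, we also have $\rho=\delta+w-Kw\le\delta+\operatorname{sp}(w)$.

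Lemma 3.1(ii) for $T^\pi$ and the pair $(V^\pi,0)$ gives $\operatorname{sp}(V^\pi)\le\kappa\operatorname{sp}(r^\pi)\le\kappa$. Hence $R\le\max_s\operatorname{sp}(Q^\pi(s,\cdot))\le1+\kappa\le2\kappa$. $\square$

*Lemma 4.2.* Since $F^\pi0\ge0$, Lemma 3.1(iii) gives $W\ge0$. The formula for $BW$ follows from the definition of $W$. Finally, apply Lemma 3.1(ii) to $F^\pi$ and the pair $(W,w)$. Here $z=\delta-\alpha W$, which gives both remaining inequalities. $\square$

## E Proof of Lemma 4.3

We keep the notation of Appendix D and write $\Phi=\Phi(\pi)$ and $\theta=\theta(\pi)$.

*Attainment.* The constraint in (4) reads $(1+b)U-FU\ge\beta W$. Since $W\ge0$ and $F0=0$, Lemma 3.1(iii) shows that every feasible $U$ is nonnegative. The objective is at least $\max U+\max W$, and the feasible set is closed. The vector $W$ is feasible because $BW\ge0$. Thus the minimum is attained, and
$$\max W\le\Phi\le2\max W.\tag{7}$$

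*The resolvent.* Let $Z=W-U^\pi$ and $m_0=\max Z$, so that $m_0=2\theta/b=8\kappa\theta$. We have
$$(1+b)U^\pi-FU^\pi=\beta W,\qquad(1+b)W-FW=\beta W+BW.$$
Applying Lemma 3.1(iii) in both directions gives
$$Z\ge0,\qquad2\theta=bm_0\le\max BW.\tag{8}$$
Next, $U^\pi-FU^\pi=\beta Z-\alpha U^\pi$. Lemma 3.1(ii) for the pair $(U^\pi,0)$ yields
$$\operatorname{sp}(U^\pi)\le\kappa\beta m_0+\kappa\alpha\operatorname{sp}(U^\pi).$$
Since $\kappa\beta=\frac14-\kappa\alpha\le\frac14(1-\kappa\alpha)$, it follows that
$$\operatorname{sp}(U^\pi)\le\frac{m_0}4,\qquad\operatorname{sp}(W)\le\frac{5m_0}4=10\kappa\theta.\tag{9}$$
Also, $BU^\pi=\beta Z\le B0+\beta m_0$, so Lemma 3.1(iii) gives $\alpha U^\pi\le\beta m_0$. Therefore
$$\alpha\max W\le(\beta+\alpha)m_0=2\theta.\tag{10}$$

*Part (i).* Evaluating $W=U^\pi+Z$ at a maximizer of $Z$ and using (9) gives $\max W\ge\max U^\pi+\frac34m_0$. As $U^\pi$ is feasible,
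$$\Phi\le2\max U^\pi+m_0\le2\max W-\frac{m_0}2.$$
Let $U$ be a minimizer and $m=\max(W-U)$. Since $\max U\ge\max W-m$,
$$\Phi=2\max U+m\ge2\max W-m.$$
Hence $m\ge m_0/2$, that is, $bm\ge\theta$. By (8), $\theta\ge0$.

*Part (ii).* Lemma 4.2, (7) and (10) give $\delta\le\alpha\max W\le\alpha\Phi\le4\theta$. Since $U^\pi\ge0$, we also have $8\kappa\theta=m_0\le\max W\le\Phi$.

*Part (iii).* Combine Lemma 4.2 with (9).

*Part (iv).* By (iii) and (3), $\operatorname{sp}(W-w)\le\theta$. By Lemma 3.1(i), there are $K,K'\in\mathcal K$ with
$$BW-(F^\pi w-Fw)=(K-K')(W-w)\le\theta.$$
Together with (8), this gives $2\theta\le R+\theta$. Conversely, Lemmas 4.1 and 4.2, (9) and (10) give
$$R\le\delta+\operatorname{sp}(w)\le2\theta+10\kappa\theta+\theta\le13\kappa\theta.\qquad\square$$

## F Proof of Lemma 4.4

Write $W=W^\pi$, $W^+=W^{\pi^+}$, $\theta=\theta(\pi)$ and $\psi=\psi_\eta$, where $\psi$ acts on vectors componentwise. Put
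$$\xi=10\kappa^2\alpha\theta+\zeta,\qquad\nu=A\eta\xi^2/4.$$

*Step 1: improvement at each state.* Fix $s$. Let $q$ be the oracle's output at $s$, and let $q'(a)=r(s,a)+\sigma^a_s(V^*+W)$. For every $a$, the difference $\sigma^a_s(V^*+W)-\sigma^a_s(V^\pi)$ lies between $\min(W-w^\pi)$ and $\max(W-w^\pi)$. Lemma 4.3(iii) therefore gives $\operatorname{sp}(q'-q)\le\xi$. Moreover,
$$\langle q',\pi^+(\cdot|s)-\pi(\cdot|s)\rangle=(F^{\pi^+}W-F^\pi W)(s),\qquad\langle q',\pi(\cdot|s)\rangle-\min q'=BW(s).$$
Thus Lemma 3.2(i) yields
$$F^{\pi^+}W\le(1+\alpha)W-\psi(BW)+\nu.\tag{11}$$

*Step 2: improvement of the discounted value.* Since $\psi\ge0$, inequality (11) and Lemma 3.1(iii) give $W^+\le W+\nu/\alpha$. By monotonicity,
$$(1+\alpha)W^+=F^{\pi^+}W^+\le F^{\pi^+}W+\nu/\alpha.$$
Using (11) again, together with $\alpha\le b$, we obtain
$$W^+\le W+\frac\nu\alpha-\frac{\psi(BW)}{1+b}.\tag{12}$$

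*Step 3: improvement of the potential.* Let $U$ be a minimizer in (4) for $\pi$. Put $y=W-U$, $m=\max y$ and $U^+=U+\nu/\alpha$. By (12), $W^+-U^+\le y$. Hence
$$BU^+=BU+\nu\ge\beta y\ge\beta(W^+-U^+),$$
so $U^+$ is feasible for $\pi^+$. Since $FW-FU\le m$, feasibility of $U$ also gives
$$BW=BU+(1+\alpha)y-(FW-FU)\ge(1+b)y-m.$$
The scalar function $t\mapsto t-\psi((1+b)t-m)/(1+b)$ is nondecreasing, because $\psi$ is $1$-Lipschitz. By (12) and the monotonicity of $\psi$,
$$W^+-U^+\le y-\frac{\psi((1+b)y-m)}{1+b}\le m-\frac{\psi(bm)}{1+b}.$$
Lemma 4.3(i) gives $bm\ge\theta$, and $1+b\le5/4$. Evaluating the objective in (4) at $U^+$, we conclude that
$$\Phi(\pi^+)\le\Phi(\pi)-\frac45\psi(\theta)+\frac{2\nu}\alpha.$$

*Step 4: the progress dominates the error.* By (2), $\frac45\psi(\theta)\ge\eta\theta^2/(10\Gamma)$. By (3),
$$\frac{2\nu}\alpha=\frac{A\eta\xi^2}{2\alpha}\le100A\kappa^4\alpha\,\eta\theta^2+\frac{A\eta\zeta^2}\alpha=\frac{\eta\theta^2}{20\Gamma}+\frac{A\eta\zeta^2}\alpha.$$
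The lemma follows. $\square$

## G Proof of Theorem 4.5

From here on, a subscript $k$ denotes evaluation at $\pi_k$. Take $\Gamma=1$, so that $\eta_0=4\alpha$ and $1/N=\alpha^2\kappa/10$. We show by induction that $y_k=\eta_k\Phi_k$ is at most $32\kappa$.

By Lemmas 4.3 and 4.1, $y_0=4\alpha\Phi_0\le16R_0\le32\kappa$.

Suppose $y_k\le32\kappa$. Lemma 4.3(ii) gives $\eta_k\theta_k\le y_k/(8\kappa)\le4$ and $\theta_k\ge\alpha\Phi_k/4$. Hence Lemma 4.4 applies, and
$$\eta_k\Phi_{k+1}\le y_k-\frac{\alpha^2y_k^2}{320}\le32\kappa\Big(1-\frac1N\Big).$$
The last step uses that $y-\alpha^2y^2/320$ is increasing on $[0,160/\alpha^2]$, which contains $[0,32\kappa]$. Therefore $y_{k+1}\le32\kappa$.

Finally, $\delta_k\le\alpha\Phi_k\le32\kappa\alpha/\eta_k=8\kappa(1-1/N)^k$. $\square$

## H Proofs of Theorem 4.6 and Remark 4.7

*Theorem 4.6.* Take $\Gamma=\max\{1,\eta\kappa/2\}$. Since $\theta_k\le R_k\le2\kappa$, Lemma 4.4 applies at every iteration. Put
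$$x_k=\alpha\Phi_k,\qquad\bar x=A\Lambda\zeta,\qquad\omega=\frac{\alpha\eta}{320\Gamma}=\frac\eta{A\Lambda^2}\le\frac12.$$
We may assume $\bar x\le1$, since $\delta_k\le1$. Lemma 4.4 and $\theta_k\ge x_k/4$ give
$$x_{k+1}\le x_k-\omega(x_k^2-\bar x^2).$$
Thus $y_k=x_k-\bar x$ satisfies $y_{k+1}\le y_k\big(1-\omega(x_k+\bar x)\big)$.

If $y_j\le0$, the last factor lies in $[0,1]$, so $y_{j+1}\le0$. Consequently, if $y_k>0$, then $y_0,\dots,y_k$ are all positive and $y_{j+1}\le y_j-\omega y_j^2$ for $j<k$. This gives $1/y_{j+1}\ge1/y_j+\omega$, and hence $y_k\le1/(\omega k)$. In all cases,
$$\delta_k\le x_k\le\frac1{\omega k}+\bar x.\qquad\square$$

*Remark 4.7.* Let $V=V^{\pi_k}$ and $\rho=T^{\pi_k}V-TV$. Let $d$ be the stationary distribution of $\pi_{k+1}$ under $\mathsf P_{\pi_{k+1}}$, and let $d'$ be that of $\pi^*$ under $\mathsf P_{\pi_k}$.

Lemma 3.2(i) with $\xi=0$ gives $T^{\pi_{k+1}}V\le V+g^{\pi_k}-\psi_\eta(\rho)$. Averaging over $d$ gives $\delta_{k+1}\le\delta_k-\langle d,\psi_\eta(\rho)\rangle$. Averaging $\rho\ge V+g^{\pi_k}-T^{\pi^*}V$ over $d'$ gives $\langle d',\rho\rangle\ge\delta_k$. Since $d\ge d'/M$, Jensen's inequality and (2) yield
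$$\delta_{k+1}\le\delta_k-\frac{\eta\delta_k^2}{8M}.$$
The claim follows by taking reciprocals as above. $\square$

## I Proof of Theorem 4.8

*Linear convergence.* Take $\Gamma=1$, so that $N'=260\kappa/\alpha$. Since $\theta_k\le R_k$, Lemma 4.4 applies whenever $R_k>0$. With Lemma 4.3(iv) and (ii), it gives
$$\Phi_{k+1}\le\Phi_k-\frac{\theta_k^2}{5R_k}\le\Phi_k-\frac{\theta_k}{65\kappa}\le\Big(1-\frac1{N'}\Big)\Phi_k.$$
The first claim follows from $\delta_k\le\alpha\Phi_k$ and $\alpha\Phi_0\le4R_0\le8\kappa$. Lemma 4.3 also gives $R_k\le2\Phi_k$ and $\Phi_j\le4R_j/\alpha$, so
$$R_k\le\frac8\alpha\Big(1-\frac1{N'}\Big)^{k-j}R_j\qquad\text{for }j\le k.\tag{13}$$

*Termination.* Define
$$\operatorname{gap}(s,a)=r(s,a)+\sigma_s^a(V^*)-V^*(s)-g^*\ge0,\qquad E(\pi)=\max\{\operatorname{gap}(s,a):\pi(a|s)>0\}.$$
Every state has an action with zero gap. Hence $E$ takes at most $S(A-1)$ positive values.

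We have $0\le F^\pi0\le E(\pi)$. Apply Lemma 3.1(ii) to $F^\pi$ and the pair $(w^\pi,0)$, for which $z=F^\pi0-\delta(\pi)$. This gives $\delta(\pi)\le E(\pi)$ and $\operatorname{sp}(w^\pi)\le\kappa E(\pi)$. By Lemma 4.1,
$$R(\pi)\le2\kappa E(\pi).\tag{14}$$
In the other direction, $\operatorname{gap}(s,\cdot)-Q^{\pi_k}(s,\cdot)$ has span at most $\operatorname{sp}(w^{\pi_k})\le\kappa R_k$. Lemma 3.2(ii) therefore gives
$$E_{k+1}\le\frac2{\eta_k}+\kappa R_k\le2\kappa R_k.\tag{15}$$

Let $L=2+\lfloor N'\ln(32\kappa^2/\alpha)\rfloor$, where $32\kappa^2/\alpha=64000A\kappa^6$. Suppose $R_k>0$ for all $k\le S(A-1)L$. By (14), $E_k>0$ for these $k$. By (13)–(15), whenever $j+L\le S(A-1)L$,
$$E_{j+L}\le\frac{32\kappa^2}\alpha e^{-(L-1)/N'}E_j<E_j.$$
Then $E_0,E_L,\dots,E_{S(A-1)L}$ are $S(A-1)+1$ distinct positive values, a contradiction. Hence $R_k=0$ for some $k\le S(A-1)L$, and Lemma 4.1 gives $\delta_k=0$. $\square$

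## J Proof of Proposition 5.1

*The construction.* The states are $0,1,\dots,n$, and the actions are *stop* and *go*. The family is indexed by $c\in(0,1]$. Put $\lambda=(n-1)/(n+3)$ and $c_i=c\lambda^{i-1}$, so that $c_n\ge e^{-4}c$. Below, $q$ ranges over $\Delta(\mathcal S)$.

- At state $0$, both actions cost $0$ and have rows $(1-\frac1n)\mathbf 1_0+\frac1nq$.
- At state $i\ge1$, *stop* costs $c_i$ and leads to state $0$.
- At state $i\ge1$, *go* costs $0$ and has rows $\frac1n\mathbf 1_0+(1-\frac1n)q$.

Every row puts mass at least $1/n$ on state $0$. Hence Assumption 2.1 holds and $\operatorname{sp}(Kv)\le(1-\frac1n)\operatorname{sp}(v)$, so $\kappa=n$ is valid. Always playing *go* costs nothing, so $g^*=0$. The initial policy always plays *stop*.

*The dynamics.* Let $p_i$ be the probability of *go* at state $i$. Normalize $V^\pi(0)=0$ and put $m=\max V^\pi\ge0$. The Bellman equation reads
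$$g^\pi=\frac mn,\qquad V^\pi(i)+\frac mn=(1-p_i)c_i+p_i\Big(1-\frac1n\Big)m.$$
In particular, $\delta_0=c/(n+1)$. Since $V^\pi(i)\le m$,
$$p_i\le\frac12\quad\Longrightarrow\quad g^\pi\ge\frac{c_i}{n+3}\ \text{ and }\ \Big(1-\frac1n\Big)m\ge\lambda c_i.\tag{16}$$
Algorithm 1 adds $\frac{\eta_k}2\big(c_i-(1-\frac1n)m\big)$ to $p_i$ and clips the result to $[0,1]$.

Let $t_i$ be the first $k$ at which $p_i>1/2$, possibly infinite, and let $t_0=0$. By (16), every $p_j$ with $j>i$ stays at zero up to and including time $t_i$. Also by (16),
$$\delta_k\ge\frac{e^{-4}c}{n+3}\qquad\text{for all }k<t_n.\tag{17}$$

(i) Since $p_i=0$ at time $t_{i-1}$, we have $t_i\ge t_{i-1}+1$, and so $t_n\ge n$. The claim follows from (17) and $e^{-4}(n+1)/(n+3)\ge1/100$.

(ii) Before time $t_i$, (16) shows that $p_i$ grows by at most $\eta(1-\lambda)c/2=2\eta c/(n+3)$ per iteration. Hence $t_i\ge t_{i-1}+(n+3)/(4\eta c)$. Choose $c=n(n+3)/(5\eta k)\le1$. Then $t_n\ge5k/4>k$, and (17) gives
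$$\delta_k\ge\frac{n}{5e^4\eta k}\ge\frac{\kappa}{300\eta k}.\qquad\square$$
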